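\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{claim}[theorem]{Claim}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\mO}{\mathcal{O}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\eaff}{e^{\mathrm{aff}}}

\begin{document}

\title{Approximating Experimental Design Objectives with Low-rank Surrogates:
Optimal Rates and Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how accurately the Bayesian A- and D-optimal design objectives can be
approximated, uniformly over relaxed designs, when a discretized integral operator is
replaced by a matrix of rank $N$. The noise level and the proportion of selected sensors
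are fixed, and the mesh is uniform and fine enough relative to $N$. For kernels with $k$
bounded derivatives in $d$ dimensions, the best worst-case error has order $N^{-1-2k/d}$,
which is smaller than that of the truncated singular value decomposition by a factor $N$.
For analytic kernels it is, up to powers of $N$, the square of the Chebyshev interpolation
bound. The lower bounds cover every matrix of rank $N$, even when an arbitrary affine
function of the weights is added to its objective. We also find the exact order for each
individual kernel of Sobolev type, and apply it to a steady advection-diffusion equation.
\end{abstract}

\noindent\textbf{AMS Subject Classification:} 62K05, 65F55, 41A46, 90C25

\section{Introduction}\label{sec:intro}

Sensor placement asks where a limited number of measurements should be taken in order to
estimate an unknown field. When the field is observed through a partial differential
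equation, the matrix that maps it to the candidate measurements is large and dense, and
many algorithms replace it by a matrix of low rank before optimizing. With $n$ candidate
locations and rank $N$, the objective and its gradient then cost $\mO(nN^2)$ operations. We
ask how much accuracy a given rank can buy.

Our setting is that of Yu and Anitescu \cite{YA,YAsur}. The observable is
$u(x)=\int f(x,y)u_0(y)\,\mathrm{d}y$. Unless stated otherwise, $x$ and $y$ range over
$[0,1]^d$, both meshes consist of the $n=n_e^d$ cell midpoints of a uniform grid, and
$F(i,j)=f(x_i,y_j)/n$. The prior and the noise are Gaussian, and their covariances are
fixed multiples of the identity, which we normalize to one. For weights $w$, put
$W=\diag(w)$ and $M(w)=F^TWF$, so that the posterior covariance is $(I+M(w))^{-1}$. After
subtracting the constant $\tr I$, the relaxed A-optimal design problem is
\begin{equation}\label{eq:program}
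\begin{array}{rl}
\min & \phi(w)=-\tr h(M(w)),\qquad h(t)=t/(1+t),\\[2pt]
\text{s.t.} & w\in\cW=\{w\in[0,1]^n:\ \sum_i w_i\le rn\},
\end{array}
\end{equation}
where the proportion $r\in(0,1)$ is fixed. For D-optimal design, $h(t)=\log(1+t)$.

A \emph{surrogate} is any matrix $F_s$ with $n$ rows, and $M_s$, $\phi_s$ are defined from
it in the same way. We study
\[
e_N(F)=\inf_{\rank F_s\le N}\ \max_{w\in\cW}|\phi-\phi_s|,\qquad
\eaff_N(F)=\inf_{\substack{\rank F_s\le N\\ \ell\text{ affine}}}\ \max_{w\in\cW}|\phi-\phi_s-\ell| .
\]
Clearly $\eaff_N\le e_N$. The second quantity matters because an affine term adds only
$\mO(n)$ operations to an iteration. We write $K=FF^T$, denote its eigenvalues by
$\lambda_1\ge\lambda_2\ge\cdots$, and put $T_N=\sum_{j>N}\lambda_j$.

Several upper bounds on $e_N$ are known. Chebyshev interpolation is shown in
\cite[\S4]{YA} to give $\mO(N^{1-k/d}\log^{2d}N)$ for kernels with $k$ continuous
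derivatives, which tends to zero only when $k>d$. For analytic kernels it gives
$\mO(N\rho^{N^{1/d}}\log^{2d}N)$ with some $\rho<1$. Surrogates based on the singular value
decomposition (SVD) and related factorizations are used in \cite{Aarset,APSG,AS,WCG}. The
error estimates in \cite[\S4.2.3]{AS} and \cite[Theorem 3.3]{WCG} are of the order of the
tail sum $T_N$. Spectral truncation is also optimal for approximating the posterior
covariance of one fixed design \cite{Spantini}. We know of no earlier bound on $e_N$ of
smaller order than $T_N$, and of no lower bound that covers all surrogates.

In this paper we find the optimal rates. The table lists worst-case errors over the classes
$\mathcal C^k$ and $\mathcal A_\rho$ of \S\ref{sec:error}. It assumes $n\ge CN$ in the
first row and $n\ge CN^2$ in the second, where powers of $N$ are omitted.
\[
\begin{array}{l|ccc}
 & \text{bound in \cite{YA}} & \text{truncated SVD} & \text{best surrogate}\\ \hline
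k\ge0\text{ derivatives} & N^{1-k/d}\log^{2d}N & N^{-2k/d} & N^{-1-2k/d}\\
\text{analytic} & \rho^{N^{1/d}} & \rho^{2N^{1/d}} & \rho^{2N^{1/d}}
\end{array}
\]
The last column holds for both $e_N$ and $\eaff_N$. Thus no smoothness is needed for
convergence, and the SVD is not rate-optimal at any finite smoothness. For surrogates whose
objective is bounded at the uniform design, $N^{-1-2k/d}$ is also the optimal worst-case
loss of the computed design when sensors carry arbitrary prices. For each kernel of Sobolev
type we obtain matching bounds individually. For each positive Lipschitz kernel, $\eaff_N$
lies between two powers of $\lambda_{N+1}$.

The upper bound is elementary and combines known ideas. Restoring the diagonal of a
low-rank covariance, at the price of full rank, is used by Snelson and Ghahramani
\cite{SG}. The trace correction of a log determinant appears in Titsias \cite{Titsias}, and
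Sohler and Woodruff \cite{SW} store residual norms in one extra coordinate. We spread these
norms over several coordinates. The main work is the lower bound, because $M_s(w)$ has
about $N^2/2$ free entries and a dimension count loses a square in $N$. A similar gap was
closed by Kummer \cite{Kummer}, who showed that an exact description of the ball in $\R^m$
by a linear matrix inequality needs size at least $m/2$. His proof is algebraic, whereas
ours has to tolerate errors.

The main text treats A-optimal design, and Appendix \ref{app:D} shows that every theorem
also holds for D-optimal design. We construct the surrogate in \S\ref{sec:upper} and
develop the lower bound in \S\ref{sec:curv}. The rates for smooth kernels follow in
\S\ref{sec:error}, and individual kernels and the advection-diffusion equation in
\S\ref{sec:pde}. Limitations are discussed in \S\ref{sec:disc}. Throughout, $c$ and $C$ are
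positive constants that may change from line to line and do not depend on $n$ or $N$. We
write $\|\cdot\|$ for the Euclidean and spectral norms and $\circ$ for the entrywise
product.

\section{Objective Approximation with a Diagonal Correction}\label{sec:upper}

In this section and the next, $F$ is an arbitrary matrix with $n$ rows. The matrices $M(w)$
and $W^{1/2}KW^{1/2}$ have the same nonzero eigenvalues. Hence $\phi$ depends on $F$ only
through $K$, and we write $\phi_K$ when needed. In particular, a surrogate of rank at most
$N$ may be assumed to have $N$ columns. We put $K_s=F_sF_s^T$.

\subsection{Error of the Truncated SVD}

Dropping a part of $K$ with small norm changes the objective by a nearly linear function.

\begin{claim}\label{cl:linear}
Let $K=K_0+R$ with $K_0,R\succeq0$. Then for every $w\in[0,1]^n$,
\[
0\le \phi_K(w)-\phi_{K_0}(w)+\sum_i w_iR_{ii}\le 2\|R\|\tr K .
\]
\end{claim}

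\begin{proof}
Put $Y_t=W^{1/2}(K_0+tR)W^{1/2}$ and $R_w=W^{1/2}RW^{1/2}$. The derivative of $\tr h(Y_t)$
is $\tr(h'(Y_t)R_w)$, so the middle expression equals
\[
\int_0^1\tr\big((I-h'(Y_t))R_w\big)\,\mathrm{d}t .
\]
We have $0\le1-h'(y)\le2y$ for $y\ge0$, and $0\preceq R_w\preceq\|R\|I$. The integrand
therefore lies between $0$ and $2\|R\|\tr Y_t\le2\|R\|\tr K$.
\end{proof}

Since $h$ is increasing, we also have $\phi_K\le\phi_{K_0}$. The SVD truncated at rank $N$
thus has error at most $T_N$. Conversely, suppose that $\rank F_s\le N$ and
$K_s\preceq K$. This covers the SVD, Nystr\"om approximations, and all orthogonal
projections of the rows of $F$. Comparing eigenvalues gives
\begin{equation}\label{eq:svd}
\phi_s(r\one)-\phi(r\one)\ge\sum_{j>N}h(r\lambda_j)\ge\frac{r\,T_N}{1+\lambda_1}.
\end{equation}
To do better than the tail sum we must leave this family.

\subsection{Restoring the Diagonal at Low Rank}

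The linear term in Claim \ref{cl:linear} involves only the diagonal of $R$. We reproduce
this diagonal with few columns, using running sums as in sum-up rounding.

\begin{claim}\label{cl:pack}
Let $R\succeq0$ and $j\ge1$. There is $G\in\R^{n\times j}$ such that $GG^T$ has the same
diagonal as $R$ and $\|GG^T\|\le\|R\|+\tr(R)/j$.
\end{claim}

\begin{proof}
Let $s_i=R_{11}+\dots+R_{ii}$. If $R_{ii}>0$, put $\sqrt{R_{ii}}$ in row $i$ and column
$\lceil js_i/\tr R\rceil$. All other entries are zero. The columns have disjoint supports,
so $\|GG^T\|$ is the largest squared norm of a column. The rows assigned to one column have
their sums $s_i$ in an interval of length $\tr(R)/j$. All but the first of them therefore
contribute at most $\tr(R)/j$ in total, and the first contributes at most $\|R\|$.
\end{proof}

\begin{theorem}\label{th:upper}
For every $F$ and all $N,j\ge1$,
\[
\eaff_N(F)\le2\lambda_{N+1}\tr K,\qquad e_{3j}(F)\le\frac{2\,T_j}{j}\tr K .
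\]
The surrogates achieve these bounds on all of $[0,1]^n$ and satisfy $\tr K_s\le\tr K$.
\end{theorem}

\begin{proof}
For the first bound, apply Claim \ref{cl:linear} with $K_0$ the spectral truncation of $K$
at rank $N$, and take $\ell(w)=-\sum_iw_iR_{ii}$.

For the second, let $K_0=F_0F_0^T$ be the truncation at rank $2j$ and let $R=K-K_0$. Take
$G$ from Claim \ref{cl:pack} and put $F_s=(F_0\ \ G)$. Then $\rank F_s\le3j$,
$K_s=K_0+GG^T$ and $\tr K_s=\tr K$. Both $\|R\|$ and $\|GG^T\|$ are at most
$\lambda_{2j+1}+T_{2j}/j\le T_j/j$. By Claim \ref{cl:linear}, each of $\phi$ and $\phi_s$
exceeds the same function $\phi_{K_0}(w)-\sum_iw_iR_{ii}$ by an amount between $0$ and
$2(T_j/j)\tr K$.
\end{proof}

\section{Curvature of a Low-rank Objective}\label{sec:curv}

Adding sensors reduces the curvature of the objective. We show that an accurate surrogate
of rank $N$ has almost no such reduction along a subspace of codimension $\mO(N)$. A lower
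bound follows whenever this subspace contains a direction in which the true curvature does
drop.

\subsection{The Hessian along Two Segments}

Let $f_i^T$ be the rows of $F$. For $w\ge0$ and a direction $v\in\R^n$, put $A=I+M(w)$ and
$X=M(v)$. Then
\[
Q(w,v):=\frac12\frac{\mathrm d^2}{\mathrm dt^2}\phi(w+tv)\Big|_{t=0}=\tr(A^{-2}XA^{-1}X)\ge0 .
\]
For a nonempty index set $S$ with indicator vector $\one_S$, define
\[
q(v)=\|X\|_F^2=v^T(K\circ K)v,\qquad p_S(v)=\tr\big(M(\one_S)X^2\big)=\sum_{i\in S}\|Xf_i\|^2 .
\]
We write $Q_s$ and $q_s$ for the corresponding quantities of a surrogate. Note that
$p_S(v)\le q(v)\tr K$, and that $q(v)\le(\tr K)^2$ if $\|v\|_\infty\le1$. With
$\zeta=K\one_S$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:p}
p_S(v)\ge\frac1{|S|}\Big\|X\sum_{i\in S}f_i\Big\|^2=\frac1{|S|}(v\circ\zeta)^TK(v\circ\zeta).
\end{equation}

\begin{claim}\label{cl:flat}
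We always have $Q(w,v)\le\tr(A^{-1}X^2)\le q(v)$. If $P$ is an orthogonal projection with
$X=PXP$ and $PM(w)P\preceq\eta P$, where $\eta\le1/2$, then $Q(w,v)\ge(1-3\eta)q(v)$.
\end{claim}

\begin{proof}
The expression $\tr(B_1XB_2X)$ is nondecreasing in each of $B_1,B_2\succeq0$. The first
statement follows from $A^{-2}\preceq I$ and $A^{-1}\preceq I$. Next,
$A^{-1}\succeq I-M(w)$ and $A^{-2}\succeq I-2M(w)$. Hence $PA^{-1}P\succeq(1-\eta)P$ and
$PA^{-2}P\succeq(1-2\eta)P$, and
\[
Q(w,v)=\tr\big(PA^{-2}P\,X\,PA^{-1}P\,X\big)\ge(1-2\eta)(1-\eta)q(v).\qedhere
\]
\end{proof}

\begin{claim}\label{cl:segments}
Let $B\ge1$, $\tr K\le B$, $\|K_s\|\le B$ and $\theta\in(0,1]$. Put
\[
\eta=\frac{r\theta}{20(1+B)},\qquad \delta=\frac{\eta}{2B}.
\]
Suppose that $\|v\|_\infty\le1$, that $p_S(v)\ge\theta q(v)$, and that $M_s(v)$ annihilates
every eigenvector of $M_s(\one_S)$ with eigenvalue greater than $\eta$. Then for every
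affine $\ell$,
\[
\max_{\cW}|\phi-\phi_s-\ell|\ge\tfrac14\eta\delta^2q(v).
\]
\end{claim}

\begin{proof}
Let $w^0=\delta\one$ and $w^1=\delta\one+\frac r2\one_S$. The two segments $w^j+tv$,
$|t|\le\delta$, lie in $[0,r]^n\subset\cW$.

On the first segment $M(w)\preceq2\delta BI=\eta I$, so Claim \ref{cl:flat} applies with
$P=I$. On the second, $w\ge\frac r2\one_S$, so
\[
A^{-1}\preceq\Big(I+\frac r2M(\one_S)\Big)^{-1}\preceq I-\frac{r}{2(1+B)}M(\one_S).
\]
Claim \ref{cl:flat} and the assumption $p_S(v)\ge\theta q(v)$ now give
\begin{equation}\label{eq:true}
Q\ge(1-3\eta)q(v)\ \text{ on the first segment},\qquad
Q\le(1-10\eta)q(v)\ \text{ on the second}.
\end{equation}

Let $P$ project onto the eigenvectors of $M_s(\one_S)$ with eigenvalue at most $\eta$.
Since $M_s(v)$ is symmetric, $M_s(v)=PM_s(v)P$. On both segments
$w\le2\delta\one+\one_S$, so $PM_s(w)P\preceq2\eta P$. By Claim \ref{cl:flat},
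\begin{equation}\label{eq:sur}
(1-6\eta)q_s(v)\le Q_s\le q_s(v)\quad\text{on both segments}.
\end{equation}

Let $\Delta_j$ and $\Delta_j^s$ be any weighted averages of $Q$ and $Q_s$ over the segment
through $w^j$. By \eqref{eq:sur}, $(1-6\eta)\Delta_0^s-\Delta_1^s\le0$. By
\eqref{eq:true}, $(1-6\eta)\Delta_0-\Delta_1\ge\eta q(v)$. Subtracting, we get
\begin{equation}\label{eq:mismatch}
|\Delta_0-\Delta_0^s|+|\Delta_1-\Delta_1^s|\ge\eta\,q(v).
\end{equation}
One such average is
$\Delta_j=[\phi(w^j+\delta v)+\phi(w^j-\delta v)-2\phi(w^j)]/(2\delta^2)$, and likewise for
$\phi_s$. Second differences annihilate $\ell$. An error $\epsilon$ on $\cW$ therefore makes
the left side of \eqref{eq:mismatch} at most $4\epsilon/\delta^2$.
\end{proof}

\subsection{Spectrum of an Accurate Surrogate}

Each eigenvector in Claim \ref{cl:segments} imposes $N$ linear conditions on $v$. We next
show that accuracy alone forces the number of these eigenvectors to be small.

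\begin{claim}\label{cl:spectrum}
Let $B\ge1$ and $\tr K\le B$. Suppose that $|\phi-\phi_s-\ell|\le\epsilon$ on $\cW$, with
$\ell$ affine and $0<\epsilon\le1/32$. Then $\|K_s\|_F\le8B/r$. Moreover, if
$a_1\ge a_2\ge\cdots$ and $\mu_1\ge\mu_2\ge\cdots$ are the eigenvalues of $M(\one_S)$ and
$M_s(\one_S)$, padded with zeros, then
\[
\mu_2\le\Gamma(S)+C\epsilon^{1/20},\qquad
\Gamma(S):=\Big(\sum_{j\ge1}a_j\cdot\sum_{j\ge2}a_j\Big)^{1/2},
\]
where $C$ depends only on $B$ and $r$.
\end{claim}

\begin{proof}
The function $g(t)=2h(t)-h(2t)=2t^2/((1+t)(1+2t))$ satisfies
\begin{equation}\label{eq:g}
\tfrac14\min(t,1)^2\le g(t)\le2t^2\qquad(t\ge0).
\end{equation}
Let $\lambda_j^s$ be the eigenvalues of $K_s$ and let $t_0=r/(8B)$. Second differences at
the designs $0$, $t_0\one$ and $2t_0\one$ give
\[
\sum_jg(t_0\lambda_j^s)\le\sum_jg(t_0\lambda_j)+4\epsilon\le2t_0^2B^2+\tfrac18<\tfrac14 .
\]
Hence every $t_0\lambda_j^s$ is less than one, and $\sum_j(t_0\lambda_j^s)^2\le1$. This is
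the first statement. Since $M_s(\one_S)\preceq M_s(\one)$, both sequences $(a_j)$ and
$(\mu_j)$ have Euclidean norm at most $8B/r$.

Consider
\[
H(t)=\phi(t\one_S)-\phi_s(t\one_S)=\sum_jh(t\mu_j)-\sum_jh(ta_j).
\]
It is within $\epsilon$ of an affine function on $[0,r]$, and its third and fifth
derivatives are bounded by $C$ there. Take $m\in\{2,4\}$ and $t_1=r\epsilon^{1/5}/4$. The
$m$-th forward difference of $H$ at $0$ with step $t_1$ has absolute value at most
$2^m\epsilon$. It equals $t_1^mH^{(m)}(t)$ for some $t\in[0,mt_1]$. Thus
$|H^{(m)}(0)|\le C\epsilon^{1/5}$. As $|h^{(m)}(0)|\ge1$, we obtain
$|\sum_j\mu_j^m-\sum_ja_j^m|\le C\epsilon^{1/5}$ for $m=2,4$. Therefore
\[
2\mu_2^4\le\Big(\sum_j\mu_j^2\Big)^2-\sum_j\mu_j^4
\le2\sum_{i<j}a_i^2a_j^2+C\epsilon^{1/5}\le2\Gamma(S)^4+C\epsilon^{1/5}.\qedhere
\]
\end{proof}

\subsection{A Framework for Lower Bounds}

The two claims combine into a criterion that involves only $F$.

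\begin{theorem}\label{th:frame}
For $B\ge1$ there are $c_0>0$ and $C_0\ge1$, depending only on $B$ and $r$, with the
following property. Let $\tr K\le B$, $\theta\in(0,1]$ and $\sigma>0$. Suppose that every
subspace of $\R^n$ of codimension at most $N'$ contains a vector $v$ with
\[
\|v\|_\infty\le1,\qquad q(v)\ge\sigma,\qquad p_S(v)\ge\theta q(v).
\]
\begin{itemize}
\item[(a)] If $N'\ge C_0N/\theta^2$, then $\eaff_N(F)\ge c_0\theta^3\sigma$.
\item[(b)] If $N'\ge N$ and $\Gamma(S)\le c_0\theta$, then
$\eaff_N(F)\ge c_0\min(\theta^3\sigma,\theta^{20})$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $F_s$ have $N$ columns, and suppose $|\phi-\phi_s-\ell|\le\epsilon$ on $\cW$ with
$\epsilon>0$. Since $\sigma\le B^2$, we may assume $\epsilon\le1/32$. Then
$\|K_s\|_F\le B':=8B/r$ by Claim \ref{cl:spectrum}. Define $\eta$ and $\delta$ as in Claim
\ref{cl:segments}, with $B'$ in place of $B$. Both are constant multiples of $\theta$.

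Let $J$ be the number of eigenvalues of $M_s(\one_S)$ greater than $\eta$. The vectors $v$
for which $M_s(v)$ annihilates the corresponding eigenvectors form a subspace of
codimension at most $JN$. If $JN\le N'$, Claim \ref{cl:segments} gives
$\epsilon\ge c\theta^3\sigma$.

For (a), note that $J\le(B'/\eta)^2\le C_0/\theta^2$. For (b), either
$\epsilon\ge c_0\theta^{20}$, or Claim \ref{cl:spectrum} gives
$\mu_2\le(c_0+Cc_0^{1/20})\theta$. For small $c_0$ this is at most $\eta$, and then
$J\le1$.
\end{proof}

\section{Error Analysis - Optimal Rates for Smooth Kernels}\label{sec:error}

\subsection{Kernels with Finitely Many Derivatives}

For an integer $k\ge0$, let $\mathcal C^k$ be the set of kernels on $[0,1]^{2d}$ whose
partial derivatives of orders $0,\dots,k$ are continuous and bounded by one in absolute
value. We identify a function on $[0,1]^d$ with the vector of its values on the mesh. Our
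test directions are combinations of bumps.

\begin{claim}\label{cl:bumps}
Let $a\in(0,1]$, and let $L\ge1$ be an integer with $n_e\ge4L/a$. There are smooth
functions $\psi_1,\dots,\psi_{L^d}$ with disjoint supports in $(0,a)^d$ such that:
\begin{itemize}
\item[(i)] $|\psi_\nu|\le1$, and the derivatives of order $j$ are bounded by $C_jL^j$;
\item[(ii)] $\sum_i\psi_\nu(x_i)=\sum_i\psi_\nu(x_i)^3=0$, and
$\omega=\sum_i\psi_\nu(x_i)^2$ is independent of $\nu$ and at least $cn/L^d$;
\item[(iii)] every subspace of $\R^n$ of codimension at most $L^d/2$ contains a vector
$u=\sum_\nu z_\nu\psi_\nu$ with $|z_\nu|\le1$ and $\|u\|^2\ge cn$.
\end{itemize}
The constants depend only on $a$, $d$ and $j$.
\end{claim}

\begin{proof}
Let $b=\lfloor an_e/L\rfloor\ge4$. Split $[0,bL/n_e]^d$ into $L^d$ cubes of side
$b/n_e\ge a/(2L)$, each containing $b^d$ mesh points. Fix a smooth function of one variable
that is supported in $(0,1)$, odd about $1/2$, bounded by one, and equal to one on
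$[1/8,3/8]$. Let $\psi_\nu$ be its $d$-fold tensor product, rescaled to the $\nu$-th cube.
Then (i) holds, the two sums in (ii) vanish by symmetry, and $\omega\ge(b/4)^d$.

For (iii) we use the standard vertex argument, as in \cite{BF}. The admissible coefficients
$z$ form a nonempty polytope, cut from $[-1,1]^{L^d}$ by at most $L^d/2$ homogeneous
equations. At a vertex, at least $L^d/2$ coordinates equal $\pm1$. There
$\|u\|^2\ge\omega L^d/2$.
\end{proof}

\begin{theorem}\label{th:Ck}
There are $c,C>0$, depending only on $k$, $d$ and $r$, such that for $N\ge1$ and $n\ge CN$,
\[
cN^{-1-2k/d}\le\sup_{f\in\mathcal C^k}\eaff_N(F)\le\sup_{f\in\mathcal C^k}e_N(F)\le CN^{-1-2k/d}.
\]
The worst-case error of the SVD truncated at rank $N$ lies between $cN^{-2k/d}$ and
$CN^{-2k/d}$.
\end{theorem}

\begin{proof}
\emph{Upper bounds.} Since $|f|\le1$, we have $\tr K\le1$. For $k\ge1$, approximate $f$ by
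its Taylor polynomials of degree $k-1$ in $x$ on $L^d$ equal cubes. This gives a matrix of
rank at most $CL^d$ within Frobenius distance $CL^{-k}$ of $F$. Hence $T_j\le Cj^{-2k/d}$,
which is trivially true for $k=0$ as well. This bounds the error of the SVD. For $N\ge3$,
Theorem \ref{th:upper} with $j=\lfloor N/3\rfloor$ bounds $e_N$. For $N<3$ we use
$e_N\le T_N\le1$.

\emph{The hard kernel.} Put $a=\min(r,1-r)/3$. Fix a smooth function $\chi$ on $[0,1]^d$
that equals one on $[0,a]^d$ and vanishes outside $[0,2a]^d$. Let $L$ be a power of two with
$n_e\ge4L/a$. Let $\mathsf H$ be a Hadamard matrix of order $L^d$, so its entries are
$\pm1$ and $\mathsf H\mathsf H^T=L^dI$. Define
\begin{equation}\label{eq:hard}
f(x,y)=\tau\chi(x)+\tau L^{-k}\sum_{\nu,\nu'}\mathsf H_{\nu\nu'}\psi_\nu(x)\psi_{\nu'}(y).
\end{equation}
The terms of the sum have disjoint supports. By Claim \ref{cl:bumps}(i), $f\in\mathcal C^k$
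for a constant $\tau\in(0,1]$ that does not depend on $L$. Let
$\Pi=\omega^{-1}\sum_\nu\psi_\nu\psi_\nu^T$ be the projection onto the span of the bumps.
The bumps are orthogonal to $\one$, so
\[
K=\frac{\tau^2}{n}\chi\chi^T+\lambda\Pi,\qquad
\lambda=\frac{\tau^2L^{d-2k}\omega^2}{n^2}\ge cL^{-d-2k}.
\]

\emph{Lower bounds.} Let $S$ index the mesh points in $[0,a]^d$, so that
$|S|\ge(a/2)^dn$. Let $v=\sum_\nu z_\nu\psi_\nu$. By Claim \ref{cl:bumps}(ii), $v$ is
orthogonal to $\chi\circ\chi$ and to each $\psi_\nu\circ\psi_\nu$. Only the cross term of
$K\circ K$ therefore contributes to $q(v)$. Also $K\one_S=\tau^2(|S|/n)\chi$. Using
\eqref{eq:p}, we find
\begin{equation}\label{eq:hardpq}
q(v)=\frac{2\tau^2\lambda\|v\|^2}{n},\qquad
p_S(v)\ge\frac{\tau^4|S|\lambda\|v\|^2}{n^2}\ge\theta q(v),\qquad
\theta=\frac{\tau^2}2\Big(\frac a2\Big)^d .
\end{equation}
By Claim \ref{cl:bumps}(iii), Theorem \ref{th:frame} applies with $B=1$, $N'=L^d/2$ and
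$\sigma=c\lambda$. Take for $L$ the least power of two with $L^d\ge2C_0N/\theta^2$, which is
allowed when $n\ge CN$. Part (a) gives $\eaff_N(F)\ge cN^{-1-2k/d}$. Finally, $\lambda$ has
multiplicity at least $L^d\ge2N$. So $T_N\ge N\lambda$, and \eqref{eq:svd} gives the lower
bound for the SVD.
\end{proof}

\subsection{Loss in the Computed Design}

One may object that the proof uses designs that leave part of the budget unspent, and that
an inaccurate objective could still have good minimizers. We answer both points. Let
$\cW_==\{w\in[0,1]^n:\sum_iw_i=rn\}$. For a vector $\gamma\in\R^n$ of sensor prices, the
\emph{loss} of $w\in\cW_=$ is
\[
\phi(w)+\gamma^Tw-\min_{w'\in\cW_=}\big(\phi(w')+\gamma^Tw'\big).
\]
A family of programs is needed here, since for a single program a suitable $\ell$ makes the
true optimum a minimizer of any surrogate. As in \cite[Claim 4.1]{YA}, a uniform error
$\epsilon$ implies a loss of at most $2\epsilon$ for every $\gamma$. The surrogate of
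Theorem \ref{th:upper} thus has loss $\mO(N^{-1-2k/d})$ on $\mathcal C^k$, and it satisfies
$|\phi_s|\le1$.

\begin{theorem}\label{th:loss}
Let $B_s\ge1$. There are $c,C>0$, depending only on $k$, $d$, $r$ and $B_s$, such that for
$N\ge1$ and $n\ge CN$ some $f\in\mathcal C^k$ has the following property. Let $F_s$ have
rank at most $N$ and $|\phi_s(r\one)|\le B_s$, and let $\ell$ be affine. Then there is
$\gamma\in\R^n$ for which every minimizer of $\phi_s(w)+\ell(w)+\gamma^Tw$ on $\cW_=$ has
loss at least $cN^{-1-2k/d}$.
\end{theorem}

\begin{proof}
Use the kernel \eqref{eq:hard}, with $S$ and $\theta$ as in \eqref{eq:hardpq}. Take $\eta$
and $\delta$ from Claim \ref{cl:segments} with $B=1$. Assume that $F_s$ has $N$ columns. At
most $J=B_s/h(r\eta)$ eigenvalues of $M_s(\one)$ exceed $\eta$. Let $L$ be the least power
of two with $L^d\ge2JN$. Claim \ref{cl:bumps}(iii) provides a combination $v$ of bumps with
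$\|v\|_\infty\le1$ and $q:=q(v)\ge cN^{-1-2k/d}$, such that $M_s(v)$ annihilates the
corresponding eigenvectors. Since $M_s(w)\preceq M_s(\one)$ on $[0,1]^n$, Claim
\ref{cl:flat} shows that the inequalities \eqref{eq:sur} hold on the whole cube.

At most $\min(r,1-r)n$ mesh points lie in $[0,2a]^d$, and the rows of $F$ vanish at all
other points. Change $w^0$ and $w^1$ at those other points so that both lie in $\cW_=$. This
does not affect $\phi$. Because $\sum_iv_i=0$ and $v$ is supported in $S$, both segments
now lie in $\cW_=$. So \eqref{eq:true} and \eqref{eq:mismatch} still hold.

Put $g_j(t)=\phi(w^j+tv)$ and $\tilde g_j(t)=(\phi_s+\ell)(w^j+tv)$. Consider the four
designs $w=w^j+tv$ with $t=\pm\delta/2$. By convexity, each minimizes the surrogate program
for the prices $\gamma=-\nabla(\phi_s+\ell)(w)$. Let $\epsilon$ be the largest of their four
losses. For $|s|\le\delta/2$,
\[
g_j(t)+s\,\tilde g_j'(t)-\epsilon\le g_j(t+s)\le g_j(t)+s\,g_j'(t)+qs^2,
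\]
where the second inequality uses $g_j''\le2q$. Taking $s=\pm s_0$ with $s_0=\eta\delta/4$
gives $|\tilde g_j'(t)-g_j'(t)|\le qs_0+\epsilon/s_0$. Apply \eqref{eq:mismatch} to the
averages $\Delta_j=[g_j'(\delta/2)-g_j'(-\delta/2)]/(2\delta)$ and their analogues for
$\tilde g_j$. We get $2(qs_0+\epsilon/s_0)/\delta\ge\eta q$, that is,
$\epsilon\ge s_0^2q$.

It remains to break ties. We have found $\gamma$ for which the compact convex set $Z$ of
surrogate minimizers contains a point of loss at least $s_0^2q$. The loss is convex and
continuous, and $Z$ is the closed convex hull of its exposed points
\cite[Theorem 18.7]{Rock}. So some exposed point $z$ has loss greater than $s_0^2q/2$.
Choose $\gamma'$ such that $z$ is the only minimizer of $\gamma'^Tw$ on $Z$. For $t>0$, any
surrogate minimizer $w_t$ at prices $\gamma+t\gamma'$ satisfies
$\gamma'^Tw_t\le\gamma'^Tz$. Its limit points as $t\to0$ lie in $Z$, so they all equal $z$.
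The loss is jointly continuous in the design and the prices. Hence, for small $t$, every
such $w_t$ has loss greater than $s_0^2q/2$.
\end{proof}

A surrogate without an affine term and with error at most one on $\cW_=$ satisfies
$|\phi_s(r\one)|\le2$. The rate for $e_N$ in Theorem \ref{th:Ck} is therefore unchanged if
$\cW$ is replaced by $\cW_=$.

\subsection{Analytic Kernels}

Fix $\rho\in(0,1)$, and let $E_\rho$ be the open Bernstein ellipse of $[0,1]$ with parameter
$1/\rho$. Let $\mathcal A_\rho$ be the set of real kernels on $[0,1]^{2d}$ that extend
analytically to $E_\rho$ in each variable, with modulus at most one, when the other
variables are fixed in $[0,1]$. We use the following classical facts.
\begin{itemize}
\item If a function is analytic and bounded by one in $E_\rho$, its interpolant in $L$
Chebyshev points has error at most $C\rho^L$ on $[0,1]$. The Lebesgue constant is at most
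$C\log(L+1)$ \cite[Theorems 8.2 and 15.2]{Tref}.
\item If a polynomial of degree at most $L$ is bounded by one on $[0,1]$, then its
derivative is bounded by $2L^2$ on $[0,1]$ (Markov), and its modulus is at most $\rho^{-L}$
in $E_\rho$ (Bernstein); see \cite[Chapter 4]{DL}.
\end{itemize}

\begin{theorem}\label{th:analytic}
There are $c,C>0$, depending only on $\rho$, $d$ and $r$, such that for $N\ge1$ and
$n\ge CN^2$,
\[
cN^{-9}\rho^{2N^{1/d}}\le\sup_{f\in\mathcal A_\rho}\eaff_N(F)
\le\sup_{f\in\mathcal A_\rho}e_N(F)\le C\log^{2d}(N+1)\,\rho^{2N^{1/d}} .
\]
The truncated SVD achieves the upper bound.
\end{theorem}

\begin{proof}
\emph{Upper bound.} Interpolate successively in the $d$ coordinates of $x$, with
$L=\lfloor N^{1/d}\rfloor$ points in each. The resulting matrix has rank at most $N$. The
telescoping estimate of \cite[\S4.2]{YA} bounds the error in $f$ by $C\log^d(L+1)\rho^L$.
Hence $e_N\le T_N\le C\log^{2d}(L+1)\rho^{2L}$.

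\emph{Lower bound.} Now let $L=\lfloor N^{1/d}\rfloor+2$, and assume $n_e\ge8L^2$. By
Markov's inequality, the modulus of a polynomial of degree less than $L$ is at least half
its maximum over $[0,1]$ on a subinterval of length $1/(4L^2)$. This subinterval contains at
least $n_e/(8L^2)$ points of the one-dimensional mesh. The polynomials of degree less than
$L$ that are orthonormal for the uniform probability measure on that mesh are therefore
bounded by $6L$ on $[0,1]$. Let $U_j$ be their nonconstant $d$-fold tensor products. There
are $L^d-1>N$ of them. Put
\[
\Lambda=L^d(6L)^{2d},\qquad \tau=\frac{c_1\rho^L}{\Lambda},\qquad
f(x,y)=\frac12+\tau\sum_jU_j(x)U_j(y),
\]
with $0<c_1\le1/2$. By Bernstein's inequality, $f\in\mathcal A_\rho$.

Let $\Pi$ project onto the span of the vectors $U_j$. Then $\Pi\one=0$,
$\Pi_{ii}\le\Lambda/n$, and
\[
K=\frac{\one\one^T}{4n}+\tau^2\Pi .
\]
The row sums of $\Pi\circ\Pi$ are the numbers $\Pi_{ii}$, so
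$\|\Pi\circ\Pi\|\le\Lambda/n$. Let $S$ contain all indices, and let $v$ lie in the range of
$\Pi$. Since $\tau^2\Lambda\le1/2$ and $K\one=\one/4$, we have
\[
\frac{\tau^2\|v\|^2}{2n}\le q(v)\le\frac{\tau^2\|v\|^2}{n},\qquad
p_S(v)\ge\frac{\tau^2\|v\|^2}{16n}.
\]
Every subspace of codimension at most $N$ contains such a $v$ with $\|v\|_\infty=1$. From
$v_i^2\le\Pi_{ii}\|v\|^2$ we get $\|v\|^2\ge n/\Lambda$. Finally, $\tr K\le1$ and
$\Gamma(S)^2\le\tau^2L^d\le c_1^2$. For small $c_1$, Theorem \ref{th:frame}(b) applies with
$\theta=1/16$ and $\sigma=\tau^2/(2\Lambda)$. It gives
$\eaff_N(F)\ge c\rho^{2L}/\Lambda^3$, and $\Lambda\le CN^3$.
\end{proof}

In particular, rank of order $\log^dn$ is necessary and sufficient to guarantee error $1/n$
on $\mathcal A_\rho$. The choice $N=\mO(\log n)$ in \cite{YA} gives convergence. For
$d\ge2$, however, no surrogate of that rank can guarantee an algebraic rate in $n$.

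\section{Individual Kernels and the Advection-diffusion Equation}\label{sec:pde}

The kernels of \S\ref{sec:error} were built for the proofs and depend on $N$ and $n$. We now
give lower bounds for fixed kernels of the kind produced by partial differential equations.

\subsection{Kernels of Sobolev Type}

Here the parameter is left undiscretized. We take $K_{ij}=\kappa(x_i,x_j)/n$, where
$\kappa(x,x')=\int f(x,y)f(x',y)\,\mathrm dy$, and let $F$ be any matrix with $FF^T=K$. For
$\beta>d$ define
\[
\kappa_\beta(x,x')=\sum_{\xi\in\mathbb Z^d}(1+|\xi|)^{-\beta}e^{\mathrm i\pi\xi\cdot(x-x')},
\qquad x,x'\in[0,1]^d .
\]
We say that $\kappa$ has \emph{Sobolev type} $\beta$ if
$c\kappa_\beta\preceq\kappa\preceq C\kappa_\beta$ in the order of positive semi-definite
kernels. This says that its reproducing kernel Hilbert space is the Sobolev space of order
$\beta/2$, as it is for Mat\'ern covariances.

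\begin{theorem}\label{th:sobolev}
Let $\kappa$ have Sobolev type $\beta>d$. There are $c,C>0$, depending only on $\kappa$ and
$r$, such that for $N\ge1$ and $n\ge CN$,
\[
cN^{-\beta/d}\le\eaff_N(F)\le e_N(F)\le CN^{-\beta/d}.
\]
The error of the SVD truncated at rank $N$ lies between $cN^{1-\beta/d}$ and
$CN^{1-\beta/d}$.
\end{theorem}

\begin{proof}
\emph{Upper bounds.} Let $K^\beta$ be the matrix formed from $\kappa_\beta$. The terms with
$\|\xi\|_\infty<L$ give a matrix of rank at most $(2L)^d$. The remainder is positive
semi-definite, with trace at most $CL^{d-\beta}$. Thus the tail sums of $K^\beta$ are at
most $Cj^{1-\beta/d}$, and so its $j$-th eigenvalue is at most $Cj^{-\beta/d}$. The same
bounds hold for $K\preceq CK^\beta$, and the upper bounds follow as in Theorem
\ref{th:Ck}.

\emph{A bound on $q$.} The Fourier coefficients of $\kappa_\beta^2$ satisfy
\[
\sum_{\xi'}(1+|\xi'|)^{-\beta}(1+|\xi-\xi'|)^{-\beta}\le C(1+|\xi|)^{-\beta},
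\]
because $\beta>d$ and one of $|\xi'|$, $|\xi-\xi'|$ is at least $|\xi|/2$. With the Schur
product theorem this gives
\begin{equation}\label{eq:schur}
K\circ K\preceq C\,K^\beta\circ K^\beta\preceq\frac Cn K^\beta .
\end{equation}

\emph{The test direction.} The inequality $\kappa\preceq C\kappa_\beta$ makes $\kappa$
continuous, and $\kappa(0,0)>0$. So $\kappa\ge c$ on $[0,a]^d\times[0,a]^d$ for some $a>0$.
Let $S$ index the mesh points in $[0,a]^d$, and let $n_e\ge4L/a$. Then $\zeta=K\one_S$
satisfies $\zeta_i\ge c_1$ on $S$, for a constant $c_1>0$. To $u\in\R^n$ associate the
vector $v$ with $v_i=c_1u_i/\zeta_i$ on $S$ and $v_i=0$ elsewhere.

Let a subspace of codimension at most $L^d/4$ be given. Require $v$ to lie in it and to be
orthogonal to the first $\lfloor L^d/4\rfloor$ eigenvectors of $K^\beta$. These are at most
$L^d/2$ linear conditions on $u$, so we may take $u$ from Claim \ref{cl:bumps}(iii). Then
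$\|v\|_\infty\le1$, and \eqref{eq:schur} gives $q(v)\le CL^{-\beta}$.

\emph{A bound on $p_S$.} Regard $u=\sum_\nu z_\nu\psi_\nu$ as a smooth function of period
two, with Fourier coefficients $\hat u_\xi$. By Claim \ref{cl:bumps}(i) and Parseval's
identity, $\sum_\xi(1+|\xi|)^t|\hat u_\xi|^2\le C_tL^t$ for even integers $t\ge0$.
H\"older's inequality extends this to $t=\beta$. By the Cauchy--Schwarz inequality,
\[
c\le\Big(\frac{\|u\|^2}n\Big)^2
=\Big|\sum_\xi\hat u_\xi\cdot\frac1n\sum_iu_ie^{\mathrm i\pi\xi\cdot x_i}\Big|^2
\le CL^\beta\,\frac{u^TK^\beta u}{n}.
\]
Now \eqref{eq:p} gives $p_S(v)\ge c_1^2u^TKu/n\ge cL^{-\beta}$. Hence also
$q(v)\ge p_S(v)/\tr K\ge cL^{-\beta}$.

\emph{Conclusion.} Theorem \ref{th:frame}(a) applies with $N'=L^d/4$, $\sigma=cL^{-\beta}$
and a constant $\theta$ that does not depend on $L$. The least $L$ with
$L^d\ge4C_0N/\theta^2$ gives $\eaff_N\ge cN^{-\beta/d}$. Combining this bound at rank $2N$
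with Theorem \ref{th:upper}, we get $T_N\ge N\lambda_{2N+1}\ge cN^{1-\beta/d}$. Then
\eqref{eq:svd} gives the lower bound for the SVD.
\end{proof}

\subsection{Positive Lipschitz Kernels}

The next result assumes nothing about the decay of the eigenvalues or the size of the mesh.
Its hypotheses hold whenever $f$ is Lipschitz in $x$, uniformly in $y$, and lies between
two positive constants.

\begin{theorem}\label{th:positive}
Suppose that $c_1/n\le K_{ij}\le C_1/n$ and $\|f_i-f_j\|^2\le C_1|x_i-x_j|^2/n$ for all
$i,j$, where $c_1>0$. Then for all $n$ and $N\ge1$,
\[
c\,\lambda_{N+1}^{40(d+1)}\le\eaff_N(F)\le C\lambda_{N+1},
\]
where $c$ and $C$ depend only on $c_1$, $C_1$, $d$ and $r$.
\end{theorem}

\begin{proof}
The upper bound is Theorem \ref{th:upper}. Assume $\lambda=\lambda_{N+1}>0$. For
$a\in(0,1]$, let $S$ index a cubic block of $\max(1,\lfloor an_e\rfloor)^d$ mesh points. Its
diameter is at most $a\sqrt d$, and $s:=|S|/n\ge(a/2)^d$. All entries of $\zeta=K\one_S$
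are at least $c_1s$.

Let $u$ range over the span of the first $N+1$ eigenvectors of $K$, and put
$v_i=c_1s\,u_i/\zeta_i$. Every subspace of codimension at most $N$ contains such a $v$ with
$\|u\|_\infty=1$, and then $\|v\|_\infty\le1$. The projection onto this span is at most
$K/\lambda$, so $u_i^2\le\|u\|^2K_{ii}/\lambda$. Hence $\|u\|^2\ge n\lambda/C_1$, and
\eqref{eq:p} gives
\[
p_S(v)\ge\frac{(c_1s)^2}{sn}\,\lambda\|u\|^2\ge c\,s\lambda^2 .
\]
Since $p_S(v)/C_1\le q(v)\le C_1^2$, the hypothesis of Theorem \ref{th:frame} holds with
$N'=N$ and $\theta=\sigma=c_2s\lambda^2\le1$, where $c_2$ does not depend on $a$.

The trace of $M(\one_S)$ is at most $C_1s$. Replacing all rows indexed by $S$ with one of
them gives a rank-one approximation of those rows. It shows that the eigenvalues of
$M(\one_S)$ after the first sum to at most $C_1da^2s$. So $\Gamma(S)\le Cas$. This is at
most $c_0\theta$ when $a=c_3\lambda^2$ with $c_3$ small. Theorem \ref{th:frame}(b) now
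gives $\eaff_N\ge c_0\theta^{20}$, and $\theta\ge c\lambda^{2d+2}$.
\end{proof}

\subsection{Two Advection-diffusion Problems}

\begin{itemize}
\item \textbf{Unknown source.} Let $d\le3$, and consider
$-\mu\Delta u+\mathbf c\cdot\nabla u+\mu_0u=u_0$ on $[-1,1]^d$, with periodic boundary
conditions and constant coefficients, where $\mu,\mu_0>0$. The candidate sensors are the
mesh points in $[0,1]^d$. The Fourier coefficients of $\kappa$ are
\[
2^{-d}\big|\mu\pi^2|\xi|^2+\mu_0+\mathrm i\pi\,\mathbf c\cdot\xi\big|^{-2},
\]
so $\kappa$ has Sobolev type $4$. By Theorem \ref{th:sobolev}, on fine enough meshes the
least rank that approximates the objective within $\epsilon$ has order $\epsilon^{-d/4}$.
The truncated SVD needs rank of order $\epsilon^{-d/(4-d)}$. In three dimensions these
orders are $\epsilon^{-3/4}$ and $\epsilon^{-3}$.

\item \textbf{Unknown initial condition.} Consider the time-dependent equation of
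\cite[\S5.2]{YA} on $[-1,1]^2$ with Dirichlet conditions. Suppose that point sensors lie in
a closed square in the interior and measure at one time $t>0$. The kernel is the Dirichlet
heat kernel times a positive exponential factor. It is smooth and nonnegative, and positive
in the interior, so Theorem \ref{th:positive} applies after rescaling the domains. With the
linear correction, it is enough for error $\epsilon$ to keep the eigenvalues of $K$ above
$c\epsilon$. Conversely, the rank of any surrogate with error $\epsilon$ is at least the
number of eigenvalues above $C\epsilon^{1/120}$.
\end{itemize}

\section{Discussion}\label{sec:disc}

Most of the error made by spectral truncation is linear in the weights. It can be removed
using only the row norms of $F$, either through a linear term or through extra columns. Our
lower bounds show that no surrogate of comparable rank improves the order of what remains,
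for the classes $\mathcal C^k$ and for each kernel of Sobolev type.

The results have several limits. The constants depend on the noise level, and we have not
determined the optimal dependence as the noise tends to zero. We count rank, and do not
count the cost of forming the SVD and the row norms, which interpolation avoids. The lower
bounds concern relaxed designs with one weight per row. The upper bounds also hold when a
weight is shared by a group of rows, as for the LIDAR beams in \cite{YA}, but we have not
proved lower bounds in that case. Finally, we do not expect the exponent $40(d+1)$ in
Theorem \ref{th:positive} to be sharp.

\begin{thebibliography}{99}

\bibitem{Aarset} C. Aarset, \emph{Global optimality conditions for sensor placement, with
extensions to binary low-rank A-optimal designs}, arXiv:2410.16590, 2024.

\bibitem{APSG} A. Alexanderian, N. Petra, G. Stadler, and O. Ghattas, \emph{A-optimal design
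of experiments for infinite-dimensional Bayesian linear inverse problems with regularized
$\ell_0$-sparsification}, SIAM J. Sci. Comput. 36 (2014), pp. A2122--A2148.

\bibitem{AS} A. Alexanderian and A.K. Saibaba, \emph{Efficient D-optimal design of
experiments for infinite-dimensional Bayesian linear inverse problems}, SIAM J. Sci. Comput.
40 (2018), pp. A2956--A2985.

\bibitem{BF} J. Beck and T. Fiala, \emph{``Integer-making'' theorems}, Discrete Appl. Math.
3 (1981), pp. 1--8.

\bibitem{DL} R.A. DeVore and G.G. Lorentz, \emph{Constructive Approximation}, Springer, 1993.

\bibitem{Kummer} M. Kummer, \emph{Two results on the size of spectrahedral descriptions},
arXiv:1506.07699, 2015.

\bibitem{Rock} R.T. Rockafellar, \emph{Convex Analysis}, Princeton University Press, 1970.

\bibitem{SG} E. Snelson and Z. Ghahramani, \emph{Sparse Gaussian processes using
pseudo-inputs}, in Advances in Neural Information Processing Systems 18, 2006.

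\bibitem{SW} C. Sohler and D.P. Woodruff, \emph{Strong coresets for $k$-median and subspace
approximation: goodbye dimension}, in Proceedings of FOCS, 2018.

\bibitem{Spantini} A. Spantini, A. Solonen, T. Cui, J. Martin, L. Tenorio, and Y. Marzouk,
\emph{Optimal low-rank approximations of Bayesian linear inverse problems}, SIAM J. Sci.
Comput. 37 (2015), pp. A2451--A2487.

\bibitem{Titsias} M. Titsias, \emph{Variational learning of inducing variables in sparse
Gaussian processes}, in Proceedings of AISTATS, 2009.

\bibitem{Tref} L.N. Trefethen, \emph{Approximation Theory and Approximation Practice}, SIAM,
2013.

\bibitem{WCG} K. Wu, P. Chen, and O. Ghattas, \emph{A fast and scalable computational
framework for large-scale and high-dimensional Bayesian optimal experimental design},
arXiv:2010.15196, 2020.

\bibitem{YA} J. Yu and M. Anitescu, \emph{Solving optimal experimental design with
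sequential quadratic programming and Chebyshev interpolation}, arXiv:1912.06622, 2019.

\bibitem{YAsur} J. Yu and M. Anitescu, \emph{Multidimensional sum-up rounding for integer
programming in optimal experimental design}, Math. Program. 185 (2021), pp. 37--76.

\end{thebibliography}

\appendix
\section{The Results for D-optimal Design}\label{app:D}

Now let $h(t)=\log(1+t)$. The proofs use the choice of $h$ only in the following places.

\subsection{Upper bounds}
The function $h$ is increasing, with $0\le1-h'(t)\le t$ and $t/(1+t)\le h(t)\le t$. Hence
Claim \ref{cl:linear}, inequality \eqref{eq:svd} and Theorem \ref{th:upper} hold as stated.

\subsection{Hessian of the $\log\det$ objective}
The second derivative of $\phi$ in the direction $v$ is $\tr(A^{-1}XA^{-1}X)$, and we take
this as $Q(w,v)$. The proof of Claim \ref{cl:flat} applies with $A^{-1}$ in place of
$A^{-2}$. So \eqref{eq:true}, \eqref{eq:sur} and \eqref{eq:mismatch} are unchanged. Since
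$Q$ is now half the second derivative of $2\phi$, the remaining steps of Claim
\ref{cl:segments} and Theorem \ref{th:loss} apply to $2\phi$ and $2\phi_s$. The resulting
lower bounds are halved.

\subsection{Spectrum of the surrogate}
Here $g(t)=2h(t)-h(2t)=\log\big(1+t^2/(1+2t)\big)$. This function is increasing and at most
$t^2$. For $t\le1$ it is at least $\log(1+t^2/3)\ge t^2/4$, so \eqref{eq:g} holds. Moreover,
$|h^{(m)}(t)|\le|h^{(m)}(0)|=(m-1)!$ for $t\ge0$ and $m\ge1$. Claim \ref{cl:spectrum}
follows as before, and with it Theorem \ref{th:frame}. The estimates of $q$, $p_S$, $\Gamma$
and $T_j$ in \S\ref{sec:error} and \S\ref{sec:pde} involve only $K$, so all the theorems
hold for D-optimal design.

\end{document}
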